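\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{automata,arrows.meta}
\usepackage{xspace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\So}{\Sigma_{o}}
\newcommand{\Suo}{\Sigma_{uo}}
\newcommand{\Shi}{\Sigma_{hi}}
\newcommand{\PSPACE}{\textsc{PSpace}\xspace}

\title{A Short Proof of the Complexity of Local Observation Consistency\\
in Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local observation consistency (LOC) and local relabeling observation consistency (LROC) are conditions on the abstraction of a partially observed plant. Masopust proved that both are \PSPACE-complete to verify for nondeterministic finite automata and verifiable in polynomial time for deterministic ones. We give a shorter proof of the full result. The upper bounds are read off the definitions once strings are grouped by the states they reach. The lower bounds for LOC under projections, for LOC under relabelings, and for LROC, which were proved by three different reductions, all follow from one plant over three events.
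\end{abstract}

\section{Introduction}\label{sec:intro}
A supervisor for a large discrete-event system is often designed on an abstraction of the plant. Under partial observation, transferring it back to the plant requires the abstraction to be consistent with what is observed. In hierarchical control, the abstraction is a projection, and Boutin \emph{et al.}~\cite{BKMSS11} proposed a global consistency condition together with a local one, \emph{local observation consistency} (LOC). In multi-agent control, the abstraction is a relabeling, and Liu \emph{et al.}~\cite{LKL22} proposed a similar pair, whose local member is \emph{local relabeling observation consistency} (LROC).

The global condition is undecidable for projections~\cite{MKMJ26} and \PSPACE-complete for relabelings~\cite{ROC26}. That LOC is \PSPACE-complete for projections was stated by Komenda and Masopust~\cite{KM20}, with a proof sketch in their preprint. Masopust~\cite{M26} then settled both local conditions. He extended LOC to \emph{masks}, which may both erase and rename events, and proved that LOC and LROC are \PSPACE-complete for nondeterministic plants and decidable in polynomial time for deterministic plants~\cite[Thms.~9 and~12]{M26}. His upper bound for LOC rests on a lemma that splits the property into two conditions, each checked on its own product automaton. His lower bounds use three reductions, one each for LOC under projections, LOC under relabelings, and LROC.

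We reprove both theorems (Theorems~\ref{thm:loc} and~\ref{thm:lroc}) with two simplifications. First, LOC need not be split. Its premise and its conclusion both say that two regular languages contain strings with the same observation, and one standard test decides either (Theorem~\ref{thm:upper}). Second, one reduction suffices. It adds two states to a given automaton so that the resulting plant either generates every string, and is then trivially consistent, or has a string that violates all three conditions (Lemma~\ref{lem:plant}). The reduction meets every restriction stated in~\cite[Props.~7, 8, and~11]{M26}, and it uses three events where those use four, five, and five. The only results we take without proof are Savitch's theorem and the hardness of universality, both of which are also used in~\cite{M26}.

\section{Preliminaries}\label{sec:prelim}
We write a nondeterministic finite automaton (NFA) over a finite alphabet $\Sigma$ as $G=(S,\Sigma,\delta,I,F)$, with initial states $I$ and final states $F$; for $X\subseteq S$, the set of states reached from $X$ by a string $s$ is $\delta(X,s)$. The automaton is deterministic (DFA) if it has one initial state and at most one transition per state and event. A \emph{plant} is an NFA with $F=S$, and $F$ is then left out. Its language $L(G)=\{s:\delta(I,s)\neq\emptyset\}$ contains every prefix of each of its strings.

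Each event is either observable or unobservable, $\Sigma=\So\mathbin{\dot\cup}\Suo$, and the \emph{observation} $P$ deletes the unobservable events from a string. A set $\Sigma_c\subseteq\Sigma$ of \emph{controllable} events is also given. The following definitions are those of~\cite{M26}.

\begin{definition}\label{def:mask}
A \emph{mask} is a morphism $M\colon\Sigma^*\to T^*$ that sends each event to a letter of $T$ or to the empty string $\varepsilon$, uses every letter of $T$, and never sends an observable and an unobservable event to the same letter. We put $E=\{a\in\Sigma:M(a)=\varepsilon\}$. The mask is a \emph{relabeling} if $E=\emptyset$. It is the \emph{projection} onto $\Shi=\Sigma\setminus E$ if it fixes every event of $\Shi$.
\end{definition}

\begin{definition}\label{def:loc}
The language $L$ of a plant satisfies \emph{LOC} for a mask $M$ if the following holds for each $e\in\Sigma_c\setminus E$. Whenever $s,s'\in L$ have the same observation and both $M(se)$ and $M(s'e)$ lie in $M(L)$, some strings $y,y'\in E^*$ with the same observation, called \emph{fillers}, satisfy $sye\in L$ and $s'y'e\in L$.
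\end{definition}

\begin{definition}\label{def:lroc}
The language $L$ of a plant satisfies \emph{LROC} for a relabeling $R$ if the following holds for all $c,c'\in\Suo$ with $R(c)=R(c')$. Whenever $s,s'\in L$ have the same observation, $sc\in L$, and $s'c'\in L$, also $s'c\in L$.
\end{definition}

In the corresponding verification problems, the plant, the sets of events, and the mask are all part of the input. We use two classical results. By Savitch's theorem~\cite{Savitch70}, a problem solvable in nondeterministic polynomial space is solvable in deterministic polynomial space. By Kao \emph{et al.}~\cite[Lem.~2]{KRS09}, the following \emph{universality} problem is \PSPACE-hard: given an NFA $A$ over $\{a,b\}$ with one initial state and all states final, decide whether $L(A)=\{a,b\}^*$.

\section{Upper Bounds}\label{sec:upper}
For languages $K_1,K_2\subseteq\Sigma^*$, write
\[
  K_1\approx K_2 \quad\text{if}\quad P(K_1)\cap P(K_2)\neq\emptyset .
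\]
The usual test for this relation comes from the verification of observability and diagnosability~\cite{Tsitsiklis89,YL02}. Given NFAs for $K_1$ and $K_2$, form the \emph{pair graph} on pairs of their states: either both components take a transition under the same observable event, or one takes a transition under an unobservable event while the other stays. A path spells two runs with the same observation. Conversely, two such runs interleave into a path, since their observable events occur in the same order. Hence $K_1\approx K_2$ if and only if a path leads from a pair of initial states to a pair of final states. For explicitly given NFAs, this is decidable in polynomial time.

Fix a plant $G=(S,\Sigma,\delta,I)$ with $n$ states and language $L$. Then $L$ is the disjoint union of the languages
\[
  L_X=\{s\in\Sigma^*:\delta(I,s)=X\},\qquad \emptyset\neq X\subseteq S .
\]

\begin{lemma}\label{lem:test}
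Given $G$, nonempty $X,Y\subseteq S$, and an NFA for a language $W$, whether $L_X\cap W\approx L_Y\cap W$ is decidable in polynomial space, and in polynomial time if $G$ is a DFA.
\end{lemma}
\begin{proof}
The subset automaton of $G$, with $X$ as its only final state, accepts $L_X$. Its product with the given NFA accepts $L_X\cap W$, and likewise for $Y$. A vertex of the pair graph of these two products consists of two subsets of $S$ and two states of the given NFA. Edges, initial vertices, and final vertices are recognizable in polynomial time. We can thus guess a path one vertex at a time in polynomial space, and Savitch's theorem applies. If $G$ is a DFA, the only nonempty subsets that can be reached are singletons, so the graph to be searched has polynomial size.
\end{proof}

\begin{theorem}\label{thm:upper}
For arbitrary masks, LOC can be verified in polynomial space, and in polynomial time if the plant is a DFA.
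\end{theorem}
\begin{proof}
For $e\in\Sigma_c\setminus E$ and $X\subseteq S$, let
\begin{align*}
  W_e     &= \{s\in\Sigma^* : M(se)\in M(L)\},\\
  F_{X,e} &= \{y\in E^* : \delta(X,ye)\neq\emptyset\}.
\end{align*}
If $s\in L_X$ and $y\in E^*$, then $sye\in L$ exactly when $y\in F_{X,e}$. So Definition~\ref{def:loc}, with $s$ ranging over $L_X$ and $s'$ over $L_Y$, says that
\begin{equation}\label{eq:loc}
  L_X\cap W_e\approx L_Y\cap W_e \;\Longrightarrow\; F_{X,e}\approx F_{Y,e}
\end{equation}
for all nonempty $X,Y\subseteq S$ and all $e\in\Sigma_c\setminus E$.

Both $F_{X,e}$ and $W_e$ have $n$-state NFAs computable in polynomial time. For $F_{X,e}$, restrict $G$ to $E$, start in $X$, and accept in the states that enable $e$. For $W_e$, put
\[
  \delta_M(p,a)=\bigcup\{\delta(p,u): u\in\Sigma^*,\ M(u)=M(a)\},
\]
start in $I$, and accept in the states $p$ with $\delta_M(p,e)\neq\emptyset$. A graph search computes $\delta_M(p,a)$, because $u$ ranges over $E^*$ if $a\in E$, and otherwise over the sets $E^*a'E^*$ with $a'\in\Sigma$ and $M(a')=M(a)$. For events $a_1,\dots,a_k$ with $k\ge1$, we have $M(u)=M(a_1\cdots a_k)$ if and only if $u=u_1\cdots u_k$ with $M(u_i)=M(a_i)$ for all $i$. Hence $\delta_M(I,se)\neq\emptyset$ if and only if some $u\in L$ has $M(u)=M(se)$, as required.

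Now check~\eqref{eq:loc} for each triple $(X,Y,e)$ in turn, using Lemma~\ref{lem:test} on the left and the pair graph on the right. This takes polynomial space. If $G$ is a DFA, then $L_X$ is empty unless $X$ is a singleton, so at most $n^2|\Sigma|$ triples matter, and each takes polynomial time.
\end{proof}

The subset automaton and the automaton for the fillers are also used in~\cite{M26}. The difference is that the premise of LOC is kept as the language $W_e$, which makes the splitting lemma~\cite[Lem.~4]{M26} and the product synchronized by $M$ unnecessary. This shortens the proof, not the running time: for a DFA, our larger pair graph has up to $n^4$ vertices, whereas the products of~\cite{M26} have at most $n^2$.

\section{Lower Bounds}\label{sec:lower}
Let $\Delta=\{a,b\}$ and $\Sigma=\{a,b,e\}$. Let $A$ be an instance of universality, and put $K=L(A)$. This language is prefix-closed and contains $\varepsilon$. All our lower bounds use
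\begin{equation}\label{eq:plant}
  L=\Delta^*\cup Ke\Sigma^* .
\end{equation}
A plant $B$ for $L$ is built from $A$ in polynomial time (Fig.~\ref{fig:B}). Add a second initial state $p$ with loops under $\Delta$, a state $q$ with loops under $\Sigma$, and an $e$-transition from every state of $A$ to $q$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>={Stealth[length=2mm]},shorten >=1pt,font=\small,
    initial text={},every state/.style={minimum size=6.5mm,inner sep=1pt}]
  \node[state,initial] (p) at (0,0) {$p$};
  \node[draw,dashed,rounded corners,minimum width=14mm,
        minimum height=9mm] (A) at (2.7,0) {$A$};
  \node[state] (q) at (5.2,0) {$q$};
  \draw[->] (1.45,0) -- (A.west);
  \path[->] (p) edge[loop above] node {$a,b$} (p)
            (A) edge node[above] {$e$} (q)
            (q) edge[loop above] node {$a,b,e$} (q);
\end{tikzpicture}
\caption{The plant $B$. The $e$-transition leaves every state of $A$, and all states are final.}
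\label{fig:B}
\end{figure}

The part $\Delta^*\cup Ke$ occurs in~\cite[Prop.~8]{M26} and~\cite[Lem.~1]{MKMJ26}. Appending $\Sigma^*$, so that positive instances become the universal language, is an old device, familiar from Greibach's theorem~\cite{Greibach68}. Here it removes all case analysis from one direction of the reductions.

\begin{lemma}\label{lem:plant}
If $K=\Delta^*$, then $L=\Sigma^*$. If $w\in\Delta^*\setminus K$, then $w$, $wa$, and $e$ belong to $L$, but $wye\notin L$ for every $y\in\Delta^*$.
\end{lemma}
\begin{proof}
Cutting a string at its first $e$, if any, gives $\Sigma^*=\Delta^*\cup\Delta^*e\Sigma^*$, which proves the first claim. For the second, $w,wa\in\Delta^*\subseteq L$, and $e\in L$ because $\varepsilon\in K$. If $wye$ were in $L$, then $wy$ would be in $K$, and so would its prefix $w$.
\end{proof}

\begin{proposition}\label{prop:hard}
For NFAs over $\{a,b,e\}$ with $\Sigma_c=\{e\}$, verifying LOC is \PSPACE-hard in each of the following settings:
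\begin{enumerate}
  \item[(i)] $\So=\{e\}$, and the mask is the projection $Q$ onto $\Shi=\{e\}$;
  \item[(ii)] $\So=\emptyset$, and the mask is the relabeling $R$ with $R(a)=R(e)\neq R(b)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We show that $L$ satisfies LOC if and only if $K=\Delta^*$. If $K=\Delta^*$, then $L=\Sigma^*$, and empty fillers always work. Otherwise, take $w\in\Delta^*\setminus K$ and $s=s'=w$. By Lemma~\ref{lem:plant}, the premise of LOC holds, since
\[
  Q(we)=Q(e)\in Q(L),\quad R(we)=R(wa)\in R(L).
\]
In both settings $E\subseteq\Delta$, so by the same lemma there is no filler.
\end{proof}

Theorem~\ref{thm:upper} and Proposition~\ref{prop:hard} give the main result.

\begin{theorem}\label{thm:loc}
Verifying LOC for masks is \PSPACE-complete if the plant is an NFA and takes polynomial time if it is a DFA. For NFAs with three events, one of them controllable, hardness holds both for projections with $\Sigma_c=\So=\Shi$ and for relabelings with no observable event. \qed
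\end{theorem}

\section{The Local Condition of Multi-Agent Control}\label{sec:lroc}
No further construction is needed for LROC. The upper bound below is essentially the argument of~\cite[Prop.~10]{M26}, and the lower bound reuses the plant $B$.

\begin{theorem}\label{thm:lroc}
Verifying LROC is \PSPACE-complete if the plant is an NFA and takes polynomial time if it is a DFA. For NFAs, hardness holds with three events, all unobservable, and a relabeling that merges just one pair of them.
\end{theorem}
\begin{proof}
By Definition~\ref{def:lroc}, LROC fails if and only if there are nonempty $X,Y\subseteq S$ and $c,c'\in\Suo$ such that $L_X\approx L_Y$, $R(c)=R(c')$, the sets $\delta(X,c)$ and $\delta(Y,c')$ are nonempty, and $\delta(Y,c)$ is empty. Try all choices, with singletons $X$ and $Y$ in the case of a DFA, and apply Lemma~\ref{lem:test} with $W=\Sigma^*$. This gives both upper bounds.

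For hardness, take the language~\eqref{eq:plant} in setting~(ii) of Proposition~\ref{prop:hard}. If $K=\Delta^*$, then $L=\Sigma^*$ satisfies LROC. If $w\in\Delta^*\setminus K$, then $e\in L$, $wa\in L$, and $we\notin L$ by Lemma~\ref{lem:plant}. As $P(\varepsilon)=P(w)$ and $R(e)=R(a)$, LROC fails for $s=\varepsilon$, $s'=w$, $c=e$, and $c'=a$.
\end{proof}

Since no event is observable, this relabeling is in particular injective on the observable events, as required in~\cite[Prop.~11]{M26}.

\section{Conclusion}\label{sec:concl}
The complexity classification of LOC and LROC in~\cite{M26} follows from one test and one plant. The test asks whether two regular languages share an observation, and it gives polynomial space for nondeterministic plants and polynomial time for deterministic ones. The plant generates $\Delta^*\cup Ke\Sigma^*$, and it gives all three lower bounds for nondeterministic plants over a fixed alphabet of three events.

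\section*{Declaration of generative AI}
This paper and its proofs were written by Claude (Anthropic). The proofs have not been machine-checked.

\end{document}
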